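\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\property}[2]{\par\medskip\noindent\textbf{#1:} #2\par\medskip}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{How inefficient can a Pareto-undominated strategy-proof rule be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Divisible commodities must be fully allocated among agents with continuous, strictly convex and multidimensional single-peaked preferences. We ask how much efficiency a strategy-proof rule must have if no other strategy-proof rule Pareto-dominates it. We show that: (i) with three or more agents, the undominated rules contain an open and dense subset, in the uniform distance, of the ``impartial'' rules, under which \emph{no agent can ever affect her own bundle}, so they come arbitrarily close to every constant rule; (ii) with any number of agents, every strategy-proof, own-peak-only and same-sided rule, including the multidimensional uniform rule, is undominated; and (iii) same-sidedness is also necessary if the rule is own-peak-only and non-bossy in each commodity. Result (ii) was known for two agents, and for more agents under replacement monotonicity when only own-peak-only rules are admitted as competitors.

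\medskip
\noindent\emph{JEL classification:} D63, D71, D82
\end{abstract}

\section{Introduction}

Suppose that several divisible commodities have to be distributed, without disposal, among agents whose preferences are multidimensional single-peaked. With one commodity, the uniform rule is efficient, fair and ``strategy-proof'', meaning that truthful reporting is always optimal (Sprumont, 1991). With several commodities, efficiency and strategy-proofness already force a dictatorship in two-agent economies (Amor\'os, 2002). Anno and Sasaki (2013) therefore propose a second-best requirement: no strategy-proof rule should Pareto-dominate the rule in use.

The results available for this model tie that requirement to ``same-sidedness'', which says that no agent gets more of a commodity than she wants while another gets less. Anno and Sasaki (2013) prove that, with two agents, strategy-proof and same-sided rules are undominated. Bonifacio (2025) allows any number of agents, at two costs. The rule has to be replacement monotonic, and it is compared only with ``own-peak-only'' rules, under which an agent's bundle depends on her own preference through its peak alone. In that framework, his results also say that an undominated rule is unanimous: it gives all agents their peaks whenever this is feasible.

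This suggests that being undominated is, by itself, a guarantee of some efficiency. We ask whether it is. To see how badly the guarantee can fail, divide one unit of a single commodity among three agents with peaks $p_1,p_2,p_3$ by giving them
\begin{equation}\label{three}
\frac{1+p_2-p_3}{3},\qquad \frac{1+p_3-p_1}{3},\qquad \frac{1+p_1-p_2}{3}.
\end{equation}
Nobody's report has any effect on her own share. Following de Clippel, Moulin and Tideman (2008), we call such a rule ``impartial''. When agent 1 wants everything and the others want nothing, the rule selects $(\frac13,0,\frac23)$. Nevertheless, \emph{no other strategy-proof rule dominates it}, even though efficient strategy-proof rules exist in this economy.

Our main result (Theorem \ref{generic}) says that this example is typical. With at least three agents and any number of commodities, the undominated rules contain an open and dense subset of the impartial rules. In particular, each constant rule is dominated, but can be made undominated by an arbitrarily small perturbation that leaves the agents with no more choice than before.

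The result rests on a sufficient condition for a strategy-proof and own-peak-only rule to be undominated among \emph{all} strategy-proof rules (Theorem \ref{sufficient}). The condition also covers same-sided rules, and so removes both costs mentioned above. In particular, the multidimensional uniform rule is second-best efficient in the original sense of Anno and Sasaki (2013) for any number of agents (Corollary \ref{samesided}). We also identify a class in which the suggested guarantee does hold. If a strategy-proof and own-peak-only rule is non-bossy in each commodity separately, then it is undominated exactly when it is same-sided (Theorem \ref{equivalence}). Ordinary non-bossiness is not enough for this (Example \ref{nonbossy}).

Other related work concerns indivisible goods. Anno and Kurino (2016) show that operating several matching markets by separate strategy-proof and non-wasteful rules gives an undominated rule. Corollary \ref{samesided} is a counterpart for divisible commodities. Our proofs repeatedly change the preference of an agent who gains from a supposed improvement, in a way that preserves her gain. This idea comes from the matching literature (Abdulkadiro\u{g}lu, Pathak and Roth, 2009; Alva and Manjunath, 2019). What has to be supplied here is a choice of preferences that makes the process end. Finally, Basteck and Lojkine (2026) show, on domains where each outcome can be an agent's favorite, that a strategy-proof rule is undominated exactly when its option sets cannot be enlarged. By Theorem \ref{generic}, this can happen when every option set is a singleton.

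Section \ref{model} sets up the model and Section \ref{condition} gives the sufficient condition. Sections \ref{secsame} and \ref{secimpartial} apply it to same-sided and to impartial rules, and Section \ref{final} concludes. The longer proofs are in Appendix \ref{proofs}.

\section{Model, properties and a preliminary fact}\label{model}

There are agents $N\equiv\{1,\dots,n\}$, with $n\ge2$, and commodities $L\equiv\{1,\dots,l\}$, with $l\ge1$. The supply of commodity $\ell$ is $\Omega^\ell>0$. Bundles lie in $X\equiv\prod_{\ell\in L}[0,\Omega^\ell]$, and an \emph{allocation} is a list of $n$ bundles that add up to $\Omega\equiv(\Omega^\ell)_{\ell\in L}$. Subscripts refer to agents and superscripts to commodities. We write $s_+\equiv\max\{s,0\}$, and $\med$ for the median.

A bundle $x$ is \emph{between} $y$ and $z$ if each $x^\ell$ lies in the closed interval with endpoints $y^\ell$ and $z^\ell$. A preference $R_i$ on $X$, with strict part $P_i$, is \emph{multidimensional single-peaked} if it has a peak $p(R_i)\in X$ such that $x\,P_i\,y$ whenever $x\ne y$ and $x$ is between $p(R_i)$ and $y$. As in Bonifacio (2025), the domain $\mathcal R$ consists of all complete, transitive, continuous and strictly convex preferences with this property. A \emph{rule} $\varphi$ selects an allocation $\varphi(R)$ for each profile $R\in\mathcal R^n$.

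In the following properties, $R\in\mathcal R^n$, $i\in N$ and $R_i'\in\mathcal R$ are arbitrary.

\property{Strategy-proofness}{$\varphi_i(R)\ R_i\ \varphi_i(R_i',R_{-i})$.}

\property{Own-peak-onliness}{$p(R_i')=p(R_i)$ implies $\varphi_i(R_i',R_{-i})=\varphi_i(R)$.}

\property{Same-sidedness in commodity $\boldsymbol\ell$}{Either $\varphi_j^\ell(R)\le p^\ell(R_j)$ for all $j\in N$, or $\varphi_j^\ell(R)\ge p^\ell(R_j)$ for all $j\in N$.}

\property{Unanimity}{$\sum_{j\in N}p(R_j)=\Omega$ implies $\varphi_i(R)=p(R_i)$.}

\property{Impartiality in commodity $\boldsymbol\ell$}{$\varphi_i^\ell(R_i',R_{-i})=\varphi_i^\ell(R)$.}

A rule is \emph{same-sided}, or \emph{impartial}, if it is so in every commodity. The class of \emph{strategy-proof} and \emph{own-peak-only} rules is denoted by $\Phi^\star$. It contains every \emph{impartial} rule.

\begin{remark}\label{notunanimous}\em
\emph{Same-sided} rules are \emph{unanimous}. No \emph{impartial} rule is: each agent would have to receive $\Omega$ whenever the other peaks are zero, which is infeasible when all peaks are zero.
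\end{remark}

The \emph{option set} of agent $i$ at $R_{-i}$ is $\{\varphi_i(R_i,R_{-i}):R_i\in\mathcal R\}$. The proofs of our theorems use one known result, which describes these sets.

\begin{fact}[Anno and Sasaki, 2013, Lemma 8; Bonifacio, 2025, Lemma 6]\label{box}
If $\varphi\in\Phi^\star$, the option set of agent $i$ at $R_{-i}$ is a box $\prod_{\ell\in L}[a^\ell,b^\ell]$.
\end{fact}

The point of this box with coordinates $\med\{a^\ell,p^\ell(R_i),b^\ell\}$ is between $p(R_i)$ and every other point of the box, so it is the unique best one for $R_i$. Hence, a rule is in $\Phi^\star$ if and only if it can be written as
\begin{equation}\label{median}
\varphi_i^\ell(R)=\med\{a^\ell,p^\ell(R_i),b^\ell\},
\end{equation}
where $a^\ell\le b^\ell$ depend only on $i$ and $R_{-i}$.

\section{Second-best efficient rules}\label{condition}

We write $\psi\succcurlyeq\varphi$, and say that $\psi$ \emph{dominates} $\varphi$, if $\psi_i(R)\,R_i\,\varphi_i(R)$ for all $R$ and all $i$.

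\begin{definition}
A strategy-proof rule $\varphi$ is \textbf{strongly second-best efficient} if the only strategy-proof rule that dominates it is $\varphi$ itself. A rule $\varphi\in\Phi^\star$ is \textbf{Pareto-undominated strategy-proof} if it dominates each rule in $\Phi^\star$ that dominates it.
\end{definition}

The first notion is the strong form of the one in Anno and Sasaki (2013), and the second is that of Bonifacio (2025). Within $\Phi^\star$, the first implies the second. Our sufficiency results deliver the first, and our necessity result assumes only the second.

The next property is new. It says that each agent, by asking for more of a commodity than she can ever get, is able to keep all the other agents away from their peaks in that commodity.

\begin{definition}\label{defunsettling}
A rule $\varphi$ is \textbf{unsettling in commodity $\boldsymbol\ell$} if it is impartial in $\ell$ and there is $\delta>0$ with the following property. For each $j\in N$ and each $R_{-j}\in\mathcal R^{n-1}$, there is $t\in X$ such that:
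\begin{enumerate}
\item[\emph{(U1)}] $t^\ell\ge\varphi_j^\ell(R')+\delta$ for each $R'\in\mathcal R^n$, and
\item[\emph{(U2)}] $|\varphi_k^\ell(R_j,R_{-j})-p^\ell(R_k)|\ge\delta$ for each $k\ne j$ and each $R_j\in\mathcal R$ with peak $t$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{sufficient}
Let $\varphi\in\Phi^\star$. If, in each commodity, $\varphi$ is either \emph{same-sided} or \emph{unsettling}, then $\varphi$ is \emph{strongly second-best efficient}.
\end{theorem}
\begin{proof} See Appendix \ref{proofsufficient}. \end{proof}

The reason why an unsettling rule cannot be improved is as follows. An improvement transfers some of the commodity from ``sellers'' to ``buyers''. By strategy-proofness, a buyer goes on buying if she reports a suitable preference with peak $t$. Someone must then go on selling and, by (U2), this seller is far from her peak. She can thus raise her peak by a fixed amount and remain a seller, so someone must go on buying, and the argument starts again. But peaks cannot rise forever.

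\section{Same-sided rules}\label{secsame}

Taking all commodities to be of the first kind in Theorem \ref{sufficient} gives the following.

\begin{corollary}\label{samesided}
For any number of agents and commodities, every \emph{strategy-proof}, \emph{own-peak-only} and \emph{same-sided} rule is \emph{strongly second-best efficient}.
\end{corollary}

This applies to the multidimensional uniform rule, which uses the rule of Sprumont (1991) in each commodity. More generally, it applies to the multidimensional sequential rules of Bonifacio (2025), which depend only on the peaks and are \emph{strategy-proof} and \emph{same-sided} by his Lemma 3.

\begin{remark}[A comparison with earlier sufficient conditions]\em
Theorem 3 in Anno and Sasaki (2013) concerns \emph{strategy-proof} and \emph{same-sided} rules for two agents. Theorem 1 in Bonifacio (2025) concerns \emph{strategy-proof}, \emph{unanimous} and \emph{multidimensional replacement monotonic} rules,\footnote{\textbf{Multidimensional replacement monotonicity:} if a change in one agent's report weakly raises (lowers) her amount of a commodity, it weakly lowers (raises) every other agent's amount of that commodity.} and excludes dominating rules only in $\Phi^\star$. By Lemmas 4 and 10 of the latter paper, the rules in both theorems are \emph{own-peak-only} and \emph{same-sided}. Corollary \ref{samesided} therefore covers both.
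\end{remark}

For a converse, we apply the usual non-bossiness condition to each commodity separately.\footnote{\textbf{Non-bossiness:} $\varphi_i(R_i',R_{-i})=\varphi_i(R)$ implies $\varphi(R_i',R_{-i})=\varphi(R)$.}

\property{Commodity-wise non-bossiness}{For all $R$, $i$, $R_i'$ and $\ell$, if $\varphi_i^\ell(R_i',R_{-i})=\varphi_i^\ell(R)$, then $\varphi_j^\ell(R_i',R_{-i})=\varphi_j^\ell(R)$ for all $j\in N$.}

This property follows from \emph{multidimensional replacement monotonicity}. It holds for all two-agent rules and for all constant rules.

\begin{theorem}\label{equivalence}
Let $\varphi\in\Phi^\star$ be \emph{commodity-wise non-bossy}. The following are equivalent:
\begin{enumerate}[(i)]
\item $\varphi$ is \emph{same-sided};
\item $\varphi$ is \emph{strongly second-best efficient};
\item $\varphi$ is \emph{Pareto-undominated strategy-proof}.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{proofequivalence}. \end{proof}

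\begin{remark}[A comparison with Lemma 12 in Bonifacio, 2025]\em
That lemma states that (iii) and \emph{multidimensional replacement monotonicity} imply \emph{unanimity}. The argument given there modifies a non-unanimous rule at a single profile of peaks, and such a modification need not be \emph{strategy-proof}. For instance, let two agents share one unit equally, except that they get $(1,0)$ when their peaks are $(1,0)$. If agent 2 has peak $0$ and agent 1 has a symmetric preference with peak $0.9$, agent 1 gains by reporting peak $1$. Theorem \ref{equivalence} shows that the statement of the lemma is nonetheless correct.
\end{remark}

\section{Impartial rules}\label{secimpartial}

To be unsettling, it is enough that each agent's report always has some effect on each other agent.

\begin{lemma}\label{test}
Let $\varphi$ be \emph{impartial} in commodity $\ell$ and let $\rho>0$. Suppose that, for each $j\in N$, there is a set $T_j\subseteq X$ of $n$ bundles such that:
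\begin{enumerate}[(i)]
\item $t^\ell>\sup_R\varphi_j^\ell(R)$ for each $t\in T_j$, and
\item $|\varphi_k^\ell(R_j,R_{-j})-\varphi_k^\ell(R_j',R_{-j})|\ge\rho$ for each $k\ne j$, each $R_{-j}$, and each pair $R_j,R_j'$ whose peaks are distinct elements of $T_j$.
\end{enumerate}
Then, $\varphi$ is \emph{unsettling} in commodity $\ell$.
\end{lemma}
\begin{proof}
By (i), there is $\delta\in(0,\rho/2]$ such that (U1) holds for all $j$ and all $t\in T_j$. Fix $j$ and $R_{-j}$. Say that $k\ne j$ \emph{excludes} $t\in T_j$ if $|\varphi_k^\ell(R_j,R_{-j})-p^\ell(R_k)|<\delta$ for some $R_j$ with peak $t$. By (ii) and the triangle inequality, each of these $n-1$ agents excludes at most one bundle. Hence, one of the $n$ bundles is not excluded, and it satisfies (U2).
\end{proof}

For $n\ge3$, number the agents modulo $n$ and define
\begin{equation}\label{v}
v_{ij}\equiv\begin{cases}0&\text{if } j=i,\\ -(n-2)&\text{if } j=i-1,\\ 1&\text{otherwise.}\end{cases}
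\end{equation}
Then, $\sum_{i\in N}v_{ij}=0$ for each $j$, and $1\le|v_{ij}|\le n-2$ whenever $i\ne j$.

\begin{example}\label{linear}\em
Let $n\ge3$ and $0<\gamma\le\frac1{n(n-2)}$. Define
$$\varphi_i(R)\equiv\frac\Omega n+\gamma\sum_{j\in N}v_{ij}\,p(R_j).$$
These bundles add up to $\Omega$, and $0\le\varphi_i^\ell(R)\le2\Omega^\ell/n$. Thus, $\varphi$ is an \emph{impartial} rule. For each $\ell$, Lemma \ref{test} applies with any $n$ bundles whose $\ell$-coordinates are distinct and exceed $2\Omega^\ell/n$. By Theorem \ref{sufficient}, $\varphi$ is \emph{strongly second-best efficient}. Rule \eqref{three} is the case $n=3$, $l=1$, $\Omega=1$ and $\gamma=\frac13$. \hfill$\Diamond$
\end{example}

Our main result shows that nothing depends on this particular formula. Let $\mathcal I$ be the class of all \emph{impartial} rules, and let $\mathcal I_c$ consist of those that are continuous functions of the profile of peaks. Both classes carry the uniform distance
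$$d(\varphi,\psi)\equiv\sup_{R\in\mathcal R^n}\ \max_{i\in N,\ \ell\in L}|\varphi_i^\ell(R)-\psi_i^\ell(R)|.$$

\begin{theorem}\label{generic}
Let $n\ge3$ and $l\ge1$. The \emph{strongly second-best efficient} rules contain an open and dense subset of $\mathcal I$, and also an open and dense subset of $\mathcal I_c$.
\end{theorem}
\begin{proof} See Appendix \ref{proofgeneric}. \end{proof}

Constant rules belong to $\mathcal I_c$ and are \emph{commodity-wise non-bossy}. Remark \ref{notunanimous} and Theorems \ref{equivalence} and \ref{generic} thus give the answer to our question.

\begin{corollary}\label{constant}
No constant rule is \emph{Pareto-undominated strategy-proof}. However, if $n\ge3$, every constant rule is a uniform limit of \emph{strongly second-best efficient} rules in $\mathcal I_c$.
\end{corollary}

\begin{remark}[Three agents are needed]\em
If $n=2$, Theorem \ref{equivalence} applies to every rule in $\Phi^\star$. By Remark \ref{notunanimous}, no \emph{impartial} rule is then \emph{Pareto-undominated strategy-proof}.
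\end{remark}

Non-constant \emph{impartial} rules are bossy, so one might expect \emph{non-bossiness} to restore the conclusion of Theorem \ref{equivalence}. Combining the two cases of Theorem \ref{sufficient} shows that, in general, it does not.

\begin{example}\label{nonbossy}\em
Let $n=3$, $l=4$ and $\Omega=(1,1,1,1)$, and read the indices $1,2,3$ cyclically. Each commodity $\ell\le3$ is allocated serially. Agent $\ell$ gets her peak amount, agent $\ell+1$ gets the smaller of her peak amount and what is left, and agent $\ell+2$ gets the rest. For the fourth commodity, let $s_j\equiv p^j(R_j)$ and
$$\varphi_i^4(R)\equiv\frac{1+s_{i+1}-s_{i-1}}3.$$
The rule has the form \eqref{median} and is \emph{same-sided} in the first three commodities. It is \emph{unsettling} in the fourth, by Lemma \ref{test} with $\rho=\frac19$ and three bundles such that $t^4=1$ and $t^j=\frac13,\frac23,1$. Hence, it is \emph{strongly second-best efficient}.

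If a new report leaves the bundle of agent $j$ unchanged, it leaves unchanged the three serial allocations and also $s_j=\varphi_j^j(R)$. The rule is therefore \emph{non-bossy}. It is not \emph{unanimous}: if all peak amounts of the first three commodities are $\frac13$, the fourth is divided equally regardless of the peaks. \hfill$\Diamond$
\end{example}

\section{Final comments}\label{final}

The multidimensional uniform rule and rule \eqref{three} pass the same second-best test, for opposite reasons. The former leaves no gain from trading a single commodity. The latter leaves large gains, but each agent's position moves with the reports of the others, and this prevents any strategy-proof rule from realizing them without hurting someone. Thus, with three or more agents, undominatedness has to be combined with other axioms before it can be read as a statement about efficiency.

Those axioms may also have to hold exactly. Theorem 3 in Bonifacio (2025) singles out the multidimensional uniform rule by \emph{Pareto-undominated strategy-proofness}, equal treatment of equals and \emph{multidimensional replacement monotonicity}. The rules of Example \ref{linear} satisfy the first axiom, and violate the other two by physical amounts that vanish as $\gamma\to0$. Yet they converge to equal division.

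We do not settle whether replacement monotonicity can be dropped altogether from that characterization. Nor do we know whether \emph{own-peak-onliness} can be dropped from Corollary \ref{samesided} when $n\ge3$ and $l\ge2$.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item \textsc{Abdulkadiro\u{g}lu, A., P.~A. Pathak, and A.~E. Roth} (2009): ``Strategy-proofness versus efficiency in matching with indifferences: redesigning the NYC high school match,'' \emph{American Economic Review}, 99, 1954--1978.
\item \textsc{Alva, S. and V. Manjunath} (2019): ``Strategy-proof Pareto-improvement,'' \emph{Journal of Economic Theory}, 181, 121--142.
\item \textsc{Amor\'os, P.} (2002): ``Single-peaked preferences with several commodities,'' \emph{Social Choice and Welfare}, 19, 57--67.
\item \textsc{Anno, H. and M. Kurino} (2016): ``On the operation of multiple matching markets,'' \emph{Games and Economic Behavior}, 100, 166--185.
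\item \textsc{Anno, H. and H. Sasaki} (2013): ``Second-best efficiency of allocation rules: strategy-proofness and single-peaked preferences with multiple commodities,'' \emph{Economic Theory}, 54, 693--716.
\item \textsc{Basteck, C. and U. Lojkine} (2026): ``Power and freedom in mechanisms,'' arXiv:2512.10112.
\item \textsc{Bonifacio, A.~G.} (2025): ``Pareto-undominated strategy-proof rules in economies with multidimensional single-peaked preferences,'' arXiv:2502.17682, version of February 2025.
\item \textsc{de Clippel, G., H. Moulin, and N. Tideman} (2008): ``Impartial division of a dollar,'' \emph{Journal of Economic Theory}, 139, 176--191.
\item \textsc{Sprumont, Y.} (1991): ``The division problem with single-peaked preferences: a characterization of the uniform allocation rule,'' \emph{Econometrica}, 59, 509--519.
\item \textsc{Walker, M.} (1980): ``On the nonexistence of a dominant strategy mechanism for making optimal public decisions,'' \emph{Econometrica}, 48, 1521--1540.
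\end{list}

\appendix

\section{Proofs}\label{proofs}

\subsection{Auxiliary results}

Let $\|x\|\equiv\sum_{\ell\in L}|x^\ell|$, and let $\dist$ be the associated distance from a point to a set. For $t,x\in X$, define
$$Q_t(x)\equiv\frac{\sum_{\ell\in L}(x^\ell-t^\ell)^2}{\sum_{\ell\in L}(\Omega^\ell)^2}\in[0,1].$$
All the preferences that we construct rank bundles by a loss, lower being better, of the form
$$D(x)=\sum_{\ell\in L}\Big[\alpha^\ell(t^\ell-x^\ell)_++\beta^\ell(x^\ell-t^\ell)_+\Big]+\lambda\,Q_t(x),$$
with $\alpha^\ell,\beta^\ell\ge0$ and $\lambda>0$. Such a loss is a sum of continuous and strictly convex functions of the separate coordinates, minimized at the coordinates of $t$. It therefore defines a preference in $\mathcal R$ with peak $t$.

The next lemma says that, for a fixed preference, a bundle that is at least as good as the best point of a box, and is far from that point, is far from the whole box.

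\begin{lemma}\label{modulus}
Fix $\overline R\in\mathcal R^n$. For each $\eta>0$ there is $\kappa(\eta)>0$ with the following property. If $j\in N$, $x$ is the best point for $\overline R_j$ in a closed box $B\subseteq X$, $y\,\overline R_j\,x$ and $\|y-x\|\ge\eta$, then $\dist(y,B)\ge\kappa(\eta)$.
\end{lemma}
\begin{proof}
Fix $j$ and identify a box with its corners $a\le b$. Its best point $x$ is given by the medians in \eqref{median}, so it is continuous in $(a,b)$. As $\overline R_j$ is continuous, the triples $(a,b,y)\in X^3$ with $a\le b$, $y\,\overline R_j\,x$ and $\|y-x\|\ge\eta$ form a compact set. On this set $\dist(y,B)$ is continuous. It is also positive, because $x$ is the unique best point of $B$. Hence, it has a positive lower bound. Take the smallest of these bounds over $j\in N$.
\end{proof}

\subsection{Proof of Theorem \ref{sufficient}}\label{proofsufficient}

We first deal with the unsettling commodities.

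\begin{lemma}\label{chain}
Let $\varphi$ be \emph{unsettling} in commodity $\ell$, and let $\psi$ be a \emph{strategy-proof} rule with $\psi\succcurlyeq\varphi$. Then, $\psi_i^\ell(R)=\varphi_i^\ell(R)$ for each $R\in\mathcal R^n$ and each $i\in N$.
\end{lemma}
\begin{proof}
Let $h_i(R)\equiv\psi_i^\ell(R)-\varphi_i^\ell(R)$. By feasibility,
\begin{equation}\label{balance}
\sum_{i\in N}h_i(R)=0\quad\text{for each }R\in\mathcal R^n.
\end{equation}
Suppose that the lemma fails, and let $\delta$ be as in Definition \ref{defunsettling}. By \eqref{balance}, there is $\eta_0\in(0,\delta/2]$ such that $h_j\ge\eta_0$ for some agent $j$ at some profile. Fix an integer $K>n(1+2\Omega^\ell/\delta)$ and set
$$\eta_s\equiv\frac{\eta_0}{(2n)^s}\quad(s=0,\dots,2K),\qquad \varepsilon\equiv\frac{\eta_{2K}}4,\qquad\theta\equiv\frac{\varepsilon}{\Omega^\ell}.$$
Since $\delta\le\Omega^\ell$ by (U1), we have $\theta<1$. For $t\in X$, consider the loss
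$$D(x)=\alpha\,(t^\ell-x^\ell)_++\beta\,(x^\ell-t^\ell)_++\theta\varepsilon\,Q_t(x).$$
We call the associated preference a \emph{buying} preference if $(\alpha,\beta)=(1,\theta)$, and a \emph{selling} preference if $(\alpha,\beta)=(\theta,1)$.

\medskip
\noindent\textbf{Step 1.} \emph{If $R_k$ is a buying or a selling preference and $h_k(R)<-\varepsilon$, then $p^\ell(R_k)<\varphi_k^\ell(R)$.}

Otherwise, $\psi_k^\ell(R)<\varphi_k^\ell(R)\le p^\ell(R_k)$. As $\alpha\ge\theta$, this gives
$$D(\psi_k(R))-D(\varphi_k(R))\ge\theta\,|h_k(R)|-\theta\varepsilon>0,$$
which contradicts $\psi\succcurlyeq\varphi$.

\medskip
\noindent\textbf{Step 2.} \emph{Let $\eta\ge4\varepsilon$.}
\begin{enumerate}[(a)]
\item \emph{If $h_i(R)\ge\eta$ and $R_i'$ is a buying preference with $p^\ell(R_i')\ge\varphi_i^\ell(R)+\eta$, then $h_i(R_i',R_{-i})\ge\eta/2$.}
\item \emph{If $h_i(R)\le-\eta$ and $R_i'$ is a selling preference with $p^\ell(R_i')\le\varphi_i^\ell(R)-\eta$, then $h_i(R_i',R_{-i})\le-\eta/2$.}
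\end{enumerate}

By \emph{impartiality} in $\ell$, $z\equiv\varphi_i^\ell(R)=\varphi_i^\ell(R_i',R_{-i})$. Let $y\equiv\psi_i(R)$ and $w\equiv\psi_i(R_i',R_{-i})$, and let $t$ and $D$ be the peak and the loss of $R_i'$. By \emph{strategy-proofness}, $D(w)\le D(y)$. In case (a), both $y^\ell$ and $t^\ell$ are at least $z+\eta$, so
$$t^\ell-w^\ell\le D(w)\le D(y)\le(t^\ell-z-\eta)+\theta\Omega^\ell+\theta\varepsilon\le t^\ell-z-\eta+2\varepsilon.$$
Hence, $w^\ell-z\ge\eta-2\varepsilon\ge\eta/2$. In case (b), both are at most $z-\eta$. The same computation gives $w^\ell-t^\ell\le z-\eta-t^\ell+2\varepsilon$, so $w^\ell-z\le-\eta/2$.

\medskip
\noindent\textbf{Step 3.} \emph{Construction of $K$ rounds.}

Round $r\in\{0,\dots,K-1\}$ starts from a profile at which some agent $j$ has $h_j\ge\eta_{2r}$. Such a profile exists for $r=0$. The round consists of two changes of preference.

First, take the bundle $t$ that Definition \ref{defunsettling} provides for $j$ and the current preferences of the others. Give $j$ the buying preference with peak $t$, and call the new profile $R^r$. By (U1) and $\delta\ge\eta_{2r}$, Step 2(a) applies and $h_j(R^r)\ge\eta_{2r}/2$. By \eqref{balance}, there is $k\ne j$ with
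\begin{equation}\label{seller}
h_k(R^r)\le-\eta_{2r+1}.
\end{equation}
Choose one such $k$ and call her the \emph{seller} of round $r$.

Second, give $k$ a selling preference whose peak has $\ell$-coordinate
\begin{equation}\label{newpeak}
\varphi_k^\ell(R^r)-\eta_{2r+1}.
\end{equation}
By \eqref{seller}, this number is at least $\psi_k^\ell(R^r)\ge0$, so such a preference exists. By Step 2(b), $h_k\le-\eta_{2r+1}/2$ at the resulting profile. By \eqref{balance}, some agent $j'$ has $h_{j'}\ge\eta_{2r+2}$ there, and the next round can start.

\medskip
\noindent\textbf{Step 4.} \emph{Each agent is the seller in at most $1+2\Omega^\ell/\delta$ rounds.}

Let $k$ be the seller of round $r$, and suppose that she was also the seller of an earlier round. Then, $R_k^r$ is a buying or a selling preference. By \eqref{seller} and Step 1, $p^\ell(R_k^r)<\varphi_k^\ell(R^r)$. By (U1), $R_k^r$ cannot have been given to her in the first change of a round. It is therefore the preference she received the last time she was the seller. Moreover, (U2) holds at $R^r$, so
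$$p^\ell(R_k^r)\le\varphi_k^\ell(R^r)-\delta.$$
Since $\eta_{2r+1}\le\delta/2$, her new peak amount \eqref{newpeak} exceeds $p^\ell(R_k^r)$ by at least $\delta/2$. Thus, the peak amounts that $k$ receives in her successive rounds as the seller increase by at least $\delta/2$ each time. They all lie in $[0,\Omega^\ell]$, which proves the step.

\medskip
Each round has a seller, so Step 4 gives $K\le n(1+2\Omega^\ell/\delta)$. This contradicts the choice of $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sufficient}]
Let $\psi$ be \emph{strategy-proof} with $\psi\succcurlyeq\varphi$, and define
$$\Delta_i(R)\equiv\|\psi_i(R)-p(R_i)\|-\|\varphi_i(R)-p(R_i)\|.$$
If $\varphi$ is \emph{same-sided} in commodity $\ell$, then
$$\sum_{i\in N}|\varphi_i^\ell(R)-p^\ell(R_i)|=\Big|\Omega^\ell-\sum_{i\in N}p^\ell(R_i)\Big|\le\sum_{i\in N}|\psi_i^\ell(R)-p^\ell(R_i)|.$$
In every other commodity the two rules coincide, by Lemma \ref{chain}. Hence,
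\begin{equation}\label{total}
\sum_{i\in N}\Delta_i(R)\ge0\quad\text{for each }R\in\mathcal R^n.
\end{equation}

Suppose that $\psi(\overline R)\ne\varphi(\overline R)$ for some profile $\overline R$, and let $\kappa$ be given by Lemma \ref{modulus} for this profile. Define the positive numbers
$$\eta_0\equiv\max_{j\in N}\|\psi_j(\overline R)-\varphi_j(\overline R)\|,\qquad\eta_{s+1}\equiv\frac{\kappa(\eta_s)}{2n},\qquad\varepsilon\equiv\min\{\eta_1,\dots,\eta_n\}.$$
Call a preference \emph{standard} if its loss is $\|x-t\|+\varepsilon Q_t(x)$ for some $t\in X$.

\medskip
\noindent\textbf{Claim.} \emph{For each $s\in\{0,\dots,n\}$, there are a profile $R$ and a set $S$ of $s$ agents such that: (a) $R_i$ is standard for each $i\in S$; (b) $R_i=\overline R_i$ for each $i\notin S$; and (c) $\|\psi_j(R)-\varphi_j(R)\|\ge\eta_s$ for some $j\in N\setminus S$.}
\medskip

For $s=0$, take $R=\overline R$. Assume that the claim holds for some $s<n$, with $R$, $S$ and $j$. Let $y\equiv\psi_j(R)$ and let $B$ be the option set of $j$ at $R_{-j}$ under $\varphi$. By Fact \ref{box}, $B$ is a box, and its best point for $R_j=\overline R_j$ is $\varphi_j(R)$. As $\psi\succcurlyeq\varphi$, Lemma \ref{modulus} gives $\dist(y,B)\ge2n\eta_{s+1}$.

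Let $R_j'$ be the standard preference with peak $y$, and let $R'\equiv(R_j',R_{-j})$ and $S'\equiv S\cup\{j\}$. These satisfy (a) and (b). By \emph{strategy-proofness}, $\psi_j(R')=y$. Since $\varphi_j(R')\in B$,
$$\Delta_j(R')\le-2n\eta_{s+1}.$$
Each $i\in S$ has a standard preference and finds $\psi_i(R')$ at least as good as $\varphi_i(R')$, so $\Delta_i(R')\le\varepsilon\le\eta_{s+1}$. By \eqref{total},
$$\sum_{i\notin S'}\Delta_i(R')\ge(2n-s)\,\eta_{s+1}\ge n\,\eta_{s+1}.$$
Thus, there is $i\notin S'$ with $\Delta_i(R')\ge\eta_{s+1}$. By the triangle inequality, $\|\psi_i(R')-\varphi_i(R')\|\ge\eta_{s+1}$. This is (c), and the claim follows by induction.

For $s=n$, the set $N\setminus S$ is empty and (c) is impossible. We conclude that $\psi=\varphi$.
\end{proof}

\subsection{Proof of Theorem \ref{equivalence}}\label{proofequivalence}

By Corollary \ref{samesided}, (i) implies (ii), and by definition (ii) implies (iii). Suppose that (i) fails. Then, there are a profile $\overline R$, a commodity $\ell$ and agents $i,j$ such that $\varphi_i^\ell(\overline R)<p^\ell(\overline R_i)$ and $\varphi_j^\ell(\overline R)>p^\ell(\overline R_j)$. For \emph{every} profile $R$, let
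$$\tau(R)\equiv\min\Big\{\big(p^\ell(R_i)-\varphi_i^\ell(R)\big)_+,\ \big(\varphi_j^\ell(R)-p^\ell(R_j)\big)_+\Big\}.$$
Obtain $\psi(R)$ from $\varphi(R)$ by transferring $\tau(R)$ units of commodity $\ell$ from $j$ to $i$. Each agent's new bundle is between her peak and her old bundle. Therefore, $\psi$ is a rule and $\psi\succcurlyeq\varphi$. As $\tau(\overline R)>0$, $\varphi$ does not dominate $\psi$.

To see that $\psi\in\Phi^\star$, we check the form \eqref{median}. Only $\psi_i^\ell$ and $\psi_j^\ell$ need attention. Fix $R_{-i}$ and write $\varphi_i^\ell(R)=\med\{a,p^\ell(R_i),b\}$ with $0\le a\le b\le\Omega^\ell$. If $p^\ell(R_i)\le b$, then $\tau(R)=0$. All reports with $p^\ell(R_i)\ge b$ give agent $i$ the amount $b$. By \emph{commodity-wise non-bossiness}, $(\varphi_j^\ell(R)-p^\ell(R_j))_+$ takes the same value $s$ for all these reports. Hence,
$$\psi_i^\ell(R)=\med\{a,\ p^\ell(R_i),\ b+s\},$$
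where $s$ depends only on $R_{-i}$.

Next, fix $R_{-j}$ and write $\varphi_j^\ell(R)=\med\{a',p^\ell(R_j),b'\}$ in the same way. If $p^\ell(R_j)\ge a'$, then $\tau(R)=0$. All reports with $p^\ell(R_j)\le a'$ give agent $j$ the amount $a'$, and thus a common value $s'$ of $(p^\ell(R_i)-\varphi_i^\ell(R))_+$. Hence,
$$\psi_j^\ell(R)=\med\{(a'-s')_+,\ p^\ell(R_j),\ b'\}.$$
It follows that $\psi\in\Phi^\star$, so (iii) fails. \hfill$\square$

\subsection{Proof of Theorem \ref{generic}}\label{proofgeneric}

We will add to a given rule a small perturbation like that of Example \ref{linear}. If the rule is discontinuous, its own variation could cancel the perturbation. To prevent this, we first round it to a grid while preserving \emph{impartiality} and the total amount. The alternating sums used for this purpose are familiar from the study of budget balance (Walker, 1980).

\begin{lemma}\label{round}
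Let $\varphi$ be \emph{impartial} in commodity $\ell$ and let $\mu>0$. There is a function $G:\mathcal R^n\to\mathbb R^n$ such that, for each $i\in N$ and all $R,R'\in\mathcal R^n$:
\begin{enumerate}[(i)]
\item $G_i(R)$ does not depend on $R_i$, and $\sum_{j\in N}G_j(R)=\Omega^\ell$;
\item $G_i(R)-G_i(R')$ is an integer multiple of $\mu$;
\item $|G_i(R)-\varphi_i^\ell(R)|\le2^nn\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a profile $\overline R$. For each $S\subseteq N$, define
$$g_i^S(R_S)\equiv\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\varphi_i^\ell(R_T,\overline R_{-T}).$$
By inclusion--exclusion, $\varphi_i^\ell(R)=\varphi_i^\ell(\overline R)+\sum_{S\ne\emptyset}g_i^S(R_S)$. If $i\in S$, the terms for $T$ and $T\cup\{i\}$, with $i\notin T$, cancel by \emph{impartiality}. Thus, $g_i^S=0$ for $i\in S$. If $S\ne\emptyset$, feasibility gives $\sum_{i\in N}g_i^S=0$.

For each $S\ne\emptyset$ and each $R_S$, define $\widehat g^{\,S}(R_S)\in\mathbb R^n$ as follows. Its coordinates in $S$ are zero. If $S\ne N$, round $g_i^S(R_S)$ down to a multiple of $\mu$ for each $i\notin S$ except the largest, and choose the remaining coordinate so that the sum is zero. All coordinates are then multiples of $\mu$, and each differs from the corresponding coordinate of $g^S(R_S)$ by at most $n\mu$. Set
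$$G_i(R)\equiv\varphi_i^\ell(\overline R)+\sum_{S\ne\emptyset}\widehat g_i^{\,S}(R_S).$$
Only sets $S$ with $i\notin S$ contribute to $G_i$, and each $\widehat g^{\,S}$ sums to zero, which gives (i). Parts (ii) and (iii) hold by construction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
Let $\mathcal U\subseteq\mathcal I$ be the set of rules that are \emph{unsettling} in every commodity. By Theorem \ref{sufficient}, its elements are \emph{strongly second-best efficient}.

\medskip
\noindent\textbf{Step 1: Openness.} Let $\varphi\in\mathcal U$, and let $\delta$ satisfy Definition \ref{defunsettling} for all commodities. If $\psi\in\mathcal I$ and $d(\varphi,\psi)<\delta/2$, the same bundles $t$ satisfy (U1) and (U2) for $\psi$ with $\delta/2$ in place of $\delta$. Hence, $\mathcal U$ is open in $\mathcal I$, and $\mathcal U\cap\mathcal I_c$ is open in $\mathcal I_c$.

\medskip
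\noindent\textbf{Step 2: The perturbation.} Mixing a rule with equal division, with a small weight on the latter, preserves membership in $\mathcal I$ and in $\mathcal I_c$. To prove density, it is therefore enough to approximate a rule $\varphi$ all of whose amounts are at least some $c>0$. Let $0<\varepsilon<c/2$.

Any function $\psi:\mathcal R^n\to(\mathbb R^l)^n$ with $\sum_i\psi_i=\Omega$ and $d(\varphi,\psi)\le\varepsilon$ has all its amounts above $c/2$. It is thus a rule, and $\psi_j^\ell(R)\le\Omega^\ell-c/2$ for all $j$, $\ell$ and $R$.

We define such a $\psi$ one commodity at a time, so fix $\ell$. Take numbers $q_1<\dots<q_n$ in $(\Omega^\ell-c/2,\Omega^\ell]$. For each $j$, let $T_j$ consist of the $n$ bundles with $\ell$-coordinate $q_1,\dots,q_n$ and all other coordinates zero. Condition (i) of Lemma \ref{test} will then hold for $\psi$. Take a continuous $f:[0,\Omega^\ell]\to[0,1]$ with $f(q_m)=m/n$ for each $m$. Using \eqref{v}, define
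$$\nu_i(R)\equiv\sum_{j\in N}v_{ij}\,f(p^\ell(R_j)).$$
Then, $\nu_i$ does not depend on $R_i$, $\sum_i\nu_i=0$ and $|\nu_i|\le n$. Moreover, if $k\ne j$ and the peaks of $R_j$ and $R_j'$ are distinct elements of $T_j$, then
\begin{equation}\label{jump}
\frac1n\le|\nu_k(R_j,R_{-j})-\nu_k(R_j',R_{-j})|\le n.
\end{equation}

\medskip
\noindent\textbf{Step 3: Density in $\mathcal I_c$.} Let $\varphi\in\mathcal I_c$ and $\gamma\equiv\varepsilon/n$. As a function of the peaks, $\varphi$ is uniformly continuous on $X^n$. We can thus choose $q_1,\dots,q_n$ so close together that, whatever the other peaks, moving the peak of any agent $j$ within $T_j$ changes each $\varphi_k^\ell$ by at most $\gamma/(2n)$. Set $\psi_i^\ell\equiv\varphi_i^\ell+\gamma\nu_i$. By \eqref{jump}, condition (ii) of Lemma \ref{test} holds with $\rho=\gamma/(2n)$. Doing this for each commodity gives $\psi\in\mathcal U\cap\mathcal I_c$ with $d(\varphi,\psi)\le\varepsilon$.

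\medskip
\noindent\textbf{Step 4: Density in $\mathcal I$.} Let $\varphi\in\mathcal I$. Choose $\mu>0$ with $2^nn\mu\le\varepsilon/2$, let $G$ be given by Lemma \ref{round}, and let $\gamma\equiv\mu/(2n)$. Set $\psi_i^\ell\equiv G_i+\gamma\nu_i$. These amounts add up to $\Omega^\ell$, $\psi_i^\ell$ does not depend on $R_i$, and $|\psi_i^\ell-\varphi_i^\ell|\le\varepsilon/2+\mu/2\le\varepsilon$.

Let agent $j$ switch between two preferences whose peaks are distinct elements of $T_j$, and let $k\ne j$. Then, $G_k$ changes by an integer multiple of $\mu$. By \eqref{jump}, $\gamma\nu_k$ changes by an amount whose absolute value lies in $[\gamma/n,\mu/2]$. The sum of the two changes therefore has absolute value at least $\gamma/n$, and condition (ii) of Lemma \ref{test} holds with $\rho=\gamma/n$. Doing this for each commodity gives $\psi\in\mathcal U$ with $d(\varphi,\psi)\le\varepsilon$.
\end{proof}

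\end{document}
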